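\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Fan}{\mathrm{Fan}}
\newcommand{\Spl}{\mathrm{Split}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The Approximability of Causal Graph Discovery\\ with Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interventions that orient a causal graph often have to be run in a limited number $r$ of rounds.
For $r\le\log n$, Choo and Shiragur gave an $r$-round algorithm within a factor $O(rn^{1/r})$ of the verification number.
They asked for a good approximation to the more appropriate benchmark $\nu^r$, the cost of the best $r$-round strategy for the given essential graph.
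We show that the answer depends on whether the round limit is strict.
Under a standard subexponential hardness assumption on SAT, every polynomial time $r$-round algorithm loses a factor $2^{\Omega(\min\{r,(\log n)/r\})}$, for $r\le(\log n)^{1-\varepsilon}$.
Thus no polylogarithmic ratio is possible for all $r$, and for $r\ge\sqrt{\log n}$ in this range the best ratio is $n^{\Theta(1/r)}$.
In contrast, we give a polynomial time algorithm that uses $3r+1$ rounds and $O(r)\cdot\nu^r$ interventions on every essential graph.
For fixed $r$ this is a constant factor, and we show that a constant factor is NP-hard to achieve in $2r-2$ rounds.
\end{abstract}

\section{Introduction}

Observational data identifies a causal DAG only up to its essential graph, and the remaining edges must be oriented by interventions.
A laboratory can usually run many interventions at once but can wait for results only a few times.
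Choo and Shiragur \cite{CS23} modelled this by allowing $r$ rounds.
For $r\le\log n$, their algorithm uses $O(rn^{1/r})$ times the verification number, which is the cost of confirming a correct guess of the DAG.
On a path, every $r$-round algorithm loses this much.

The path shows that the verification number can be out of reach in $r$ rounds.
It says nothing about how close an algorithm comes to the best design that \emph{is} available for the graph at hand.
The concluding section of \cite{CS23} therefore poses two problems: understand the number $\nu^r$ of interventions that $r$ rounds require, and find an $r$-round algorithm with a good ratio against it.
We study both.

\paragraph{Problem setup}
Arcs that are already oriented in the essential graph can be deleted \cite{HB14,CS23}, so the input is a chordal graph $G$ on $n$ vertices.
An \emph{orientation} always means an acyclic orientation without v-structures.
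One orientation is hidden.
An atomic intervention, or \emph{query}, at $v$ reveals the directions of the edges at $v$.
An $r$-round strategy deterministically chooses at most $r$ batches of queries, each based on the earlier answers.
At the end, only one orientation may be consistent with the answers.
The \emph{cost} of the strategy is its worst case total number of queries, and $\nu^r(G)$ is the least cost of an $r$-round strategy.
It is at least the verification number of every orientation of $G$.

An algorithm receives $G$ and computes the batches of a strategy.
It has \emph{ratio $\alpha$ against $\nu^r$} if its cost is at most $\alpha\,\nu^r(G)$.

\subsection{Contributions}

As in \cite{CS23}, we assume causal sufficiency, faithfulness and unlimited samples.
Our main result is that the loss caused by bounded computation compounds from round to round.

\begin{theorem}[Exponential hardness]\label{thm:hard}
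Assume $\mathrm{NP}\not\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{n^\eta})$.
For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property.
Let $r=r(n)\ge1$ and $s=s(n)\ge0$ be polynomial time computable integers, with $r$ nondecreasing and $r\le(\log n)^{1-\varepsilon}$ for large $n$.
No polynomial time algorithm with $r+s$ rounds has, for all large $n$, ratio
\[
\frac{\gamma}{s+1}\cdot 2^{\gamma\min\{r,\,(\log n)/r\}/(s+1)}
\]
against $\nu^r$.
\end{theorem}

For $s=0$ and $r=\lceil\sqrt{\log n}\rceil$, the bound is $2^{\Omega(\sqrt{\log n})}$, which exceeds every polylogarithm.
Combined with the upper bound of \cite{CS23}, the theorem also shows that their algorithm is optimal against $\nu^r$ over a range of $r$, up to the constant in the exponent.

\begin{corollary}[Tight range]
Under the hypotheses of Theorem~\ref{thm:hard}, if $\sqrt{\log n}\le r\le(\log n)^{1-\varepsilon}$, then the best ratio against $\nu^r$ of a polynomial time $r$-round algorithm is $n^{\Theta(1/r)}$.
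\end{corollary}

With about three times as many rounds, the ratio becomes linear in $r$ and independent of $n$.

\begin{theorem}[Upper bound with extra rounds]\label{thm:alg}
There is an algorithm that, given $G$ and $r$, uses $3r+1$ rounds and $O(r)\cdot\nu^r(G)$ queries, in time polynomial in $n$ and $r$.
It also computes a number $\varphi_r(G)$ with $\varphi_r(G)\le\nu^r(G)$ and $\nu^{3r+1}(G)\le O(r)\cdot\varphi_r(G)$.
\end{theorem}

For fixed $r$, the guarantee of \cite{CS23} with the same number of rounds is $O(n^{1/(3r+1)})$.
Our last result shows that a constant factor requires essentially doubling the number of rounds.

\begin{theorem}[Fixed number of rounds]\label{thm:cover}
For every fixed $r\ge2$ there is a $c_r>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm with $2r-2$ rounds has ratio $c_r\log n$ against $\nu^r$.
\end{theorem}

\paragraph{Remark}
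Theorem~\ref{thm:alg} extends to interventions on at most $k\ge2$ vertices, with ratio $O(r\log k)$ against the best $r$-round strategy of that kind.
That optimum is at least $\nu^r/k$.
A batch of $m$ queries can be simulated by $\lceil m/k\rceil(1+\lceil\log k\rceil)$ such interventions: form groups of at most $k$ vertices, and intervene on each group and on the sets of a binary separating system for it.

\subsection{Outline}

Section~\ref{sec:prelim} gives preliminaries and related work.
Section~\ref{sec:warm} introduces the basic gadget and proves Theorem~\ref{thm:cover}.
Sections~\ref{sec:hard} and~\ref{sec:alg} prove Theorems~\ref{thm:hard} and~\ref{thm:alg}, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph notations}

Logarithms have base 2, and we identify a vertex set with the subgraph it induces.
We use the following standard facts \cite{BP93,HB14}.
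Orientations are exactly the DAGs given by vertex orderings in which the earlier neighbours of each vertex form a clique.
Any clique can be placed first in such an ordering.
Orientations restrict to orientations of induced subgraphs.
An orientation of a connected graph has a unique source, which reaches every vertex.

The \emph{family} of a vertex consists of the vertex and its parents.
Each maximal clique is the family of its last vertex.
Hence the number of vertices whose family is not a maximal clique is the same in every orientation, namely
\[
\iota(G)=n-\#\{\text{maximal cliques of }G\}.
\]
Placing a clique first shows that it has at most $\iota(G)+1$ vertices.

\subsection{Chordal graphs}

Let $G$ be connected, and fix one ordering as above, the \emph{reference ordering}.
Let $P(v)$ be the set of earlier neighbours of $v$, and let $F(v)=P(v)\cup\{v\}$.
Call $v$ \emph{inner} if $F(v)$ is not a maximal clique.

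Let $\up(v)$ be the latest vertex of $P(v)$.
The edges $\{v,\up(v)\}$ form the elimination tree $T$, rooted at the first vertex.
The words \emph{child}, \emph{ancestor} and \emph{descendant} refer to $T$, and a vertex is its own ancestor.
The word \emph{parent} refers to an orientation.
Since $P(v)\subseteq F(\up(v))$, every edge of $G$ joins a vertex to one of its ancestors, and the subtree $T_v$ is a connected set with neighbourhood exactly $P(v)$.

Now let $D$ be any orientation.
An edge is \emph{flipped} if $D$ directs it against the reference ordering.
A vertex $x$ is \emph{hot} if some arc goes from $T_x$ to $P(x)$.
Let $S(x)$ be the set of vertices of $P(x)$ that have no parent in $T_x$.

\begin{lemma}\label{lem:tree}
Let $x$ be hot and let $u=\up(x)$.
\begin{enumerate}
\item[(a)] Every vertex of $S(x)$ points to every vertex of $P(x)\setminus S(x)$.
\item[(b)] If $q\notin T_x\cup P(x)$ is adjacent to all of $P(x)$, then all of $P(x)$ points to $q$.
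\item[(c)] $S(u)\subseteq S(x)$. If $u$ is not inner, then $u$ is hot.
\item[(d)] If $x'$ is another hot child of $u$, then $P(x)\subseteq S(x')$ or $P(x')\subseteq S(x)$.
\item[(e)] Both $x$ and $u$ are endpoints of flipped edges.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A vertex $p\in S(x)$ is the source of $T_x\cup\{p\}$, so it reaches every vertex of $P(x)\setminus S(x)$. Now use acyclicity.

(b) By (a), the last vertex of $P(x)$ in $D$ has a parent in $T_x$.
That parent is not adjacent to $q$, so the last vertex points to $q$.
By acyclicity, so do the others.

(c) If $p\in S(u)$, then $p\to u$.
Since $u\in P(x)$, part (b) forces $p\in P(x)$, and then $p\in S(x)$.
If $u$ is not inner, there is some $q\in F(u)\setminus P(x)$, and $u\to q$ by (b).

(d) By (b), both $P(x)$ and $P(x')$ are initial segments of the clique $F(u)$ in $D$.
Say $P(x)\subseteq P(x')$.
The last vertex of $P(x)$ has a parent in $T_x$, hence none in $T_{x'}$.
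So it lies in $S(x')$, and by (a) so does all of $P(x)$.

(e) Either $x$ has a parent in $T_x$, or it is the source of $T_x$ and so points to $P(x)\setminus S(x)$.
Either $u$ has a parent in $T_x$, or by (a) it points to another vertex of $P(x)$.
All these arcs are flipped.
\end{proof}

\subsection{Causal graph basics}

After some queries, an edge is \emph{determined} if all consistent orientations agree on it.
A vertex is \emph{relevant} if it meets an undetermined edge.
The undetermined edges form disjoint induced subgraphs, the chain components, which can be computed in polynomial time.
All vertices of a chain component have the same parents outside it, and the consistent orientations are obtained by orienting the components independently \cite{HB12,HB14}.

It follows that $\nu^j(G)$ is the minimum over batches $Q$ of $|Q|$ plus the largest possible value of $\nu^{j-1}$ on the undetermined graph.
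Here $\nu^0$ is $0$ on edgeless graphs and $\infty$ otherwise.
By induction on $j$, the function $\nu^j$ is additive over disjoint unions.

We use two known results.
First, $\nu^1(G)$ is the size of a minimum vertex cover \cite{KDV17}, which can be found in polynomial time on chordal graphs \cite{Gav72}.
Second, every set of queries that determines all edges has size at least $\iota(G)/2$ \cite{PSS22}.

\begin{definition}[Free sets]
Disjoint vertex sets $H_1,\dots,H_m$ are \emph{free} in $G$ if there is an orientation in which, for each $i$, all vertices of $H_i$ have the same parents outside $H_i$.
\end{definition}

\begin{lemma}\label{lem:free}
Let $H_1,\dots,H_m$ be free in $G$, as witnessed by $D$.
\begin{enumerate}
\item[(a)] Replacing $D$ on each $H_i$ by any orientation of $H_i$ gives an orientation of $G$. Hence free sets chosen inside the various $H_i$ are together free in $G$.
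\item[(b)] $\sum_i\iota(H_i)\le\iota(G)$ and $\sum_i\nu^j(H_i)\le\nu^j(G)$.
\item[(c)] A $j$-round strategy with first batch $Q$ costs at least $|Q|+\sum_{i:\,H_i\cap Q=\emptyset}\nu^{j-1}(H_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reorient one $H_i$ at a time.
Its outside parents form a clique adjacent to all of $H_i$, so no v-structure arises.
A directed cycle would have to enter $H_i$ from an outside parent.
Shortcutting each visit by the arc from that parent to the last visited vertex would give a cycle in the old orientation.
This proves (a).

A family that is not maximal in $H_i$ is not maximal in $G$ after the outside parents are added, which gives the bound on $\iota$.
For the remaining claims, let the adversary fix $D$ outside the sets in question, and use (a) and additivity.
\end{proof}

\subsection{Related work}

\paragraph{Non-adaptive search}
One-round designs are graph separating systems \cite{KDV17}.
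With vertex costs and a bounded number of multi-vertex interventions, finding the best one is NP-hard \cite{LKDV18}.
With atomic interventions the one-round problem is easy, so the hardness proved here is caused by adaptivity.

\paragraph{Adaptive search}
Efficient policies are known for trees \cite{GKS19} and for further classes of chordal graphs \cite{SMG20}.
On all graphs, $O(\log n)$ times the verification number suffices \cite{CSB22}.
To our knowledge, the bound of \cite{CS23} is the only earlier guarantee for a prescribed number of rounds.
Work on stochastic covering in few rounds likewise compares with the fully adaptive optimum \cite{AAK19,GGN21}.

\paragraph{Techniques}
Our main reduction starts from Khot's hardness of balanced biclique \cite{Kho06}; see \cite{Man17} for related results.
The freedom to reorient parts of a graph independently underlies the counting algorithm of \cite{WBL21}, and Lemma~\ref{lem:tree} is related to the directed clique trees of \cite{SMG20}.
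Searching relative to a reference DAG appears in \cite{CGB23}.
Our algorithm uses a weighted form of the balanced partitioning of \cite{CS23}.
It restricts attention to subtrees with few boundary vertices, as is done for search trees on trees in \cite{BK22}.

\section{Warmup: Fans and Set Cover}\label{sec:warm}

\subsection{Fans}

A \emph{ported graph} of \emph{width} $w$ is a connected chordal graph whose reference ordering begins with a $w$-clique, its \emph{port}, that contains all inner vertices.
A single edge is a ported graph of width 1.

Let $H$ be a ported graph with port $b_1,\dots,b_w$.
In another graph, let $A=(a_1,\dots,a_w)$ and $U$ be disjoint sets whose union is a clique.
To \emph{attach $H$ to $A$ over $U$}, append a copy of $H$ to the reference ordering, join $b_i$ to $a_l$ for all $l\ge i$, and join the whole copy to $U$.
The copy, including its port, is a \emph{branch}.
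By default $U=\emptyset$.

The earlier neighbours of each new vertex form a clique, and the branch is the subtree $T_{b_1}$, with $P(b_1)=A\cup U$.
No vertex of the branch is inner.
For $b_i$, this is because no later neighbour of $b_i$ is adjacent to $a_i$.
For the other vertices it is inherited from $H$.
Call the branch \emph{live} if $b_1\to a_1$.

\begin{lemma}\label{lem:branch}
(a) At most one of the branches attached to $A$ is live. A branch that is not live contains no flipped edge.

(b) In a graph that consists of a clique and branches attached within that clique, each single branch is free.
\end{lemma}
\begin{proof}
(a) Two live branches would form a v-structure at $a_1$.
The later endpoint of a flipped edge inside a branch is hot, so by Lemma~\ref{lem:tree}(c) some child $x$ of $b_1$ is hot.
Since $a_1\in F(b_1)\setminus P(x)$, Lemma~\ref{lem:tree}(b) gives $b_1\to a_1$.

(b) List $U$, then the branch, then $a_w,\dots,a_1$, then the rest of the clique, then the other branches.
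The earlier neighbours of $a_l$ form the clique $U\cup\{b_1,\dots,b_l,a_{l+1},\dots,a_w\}$, and those of the other vertices are plainly cliques.
The outside parents of every vertex of the branch are $U$.
\end{proof}

Let $\Fan_L(H)$ consist of a new port $A$ with $L$ copies of $H$ attached to it.
To get past a fan, a strategy must spend either one round or about $L$ queries.
To state this, let a \emph{$(j,c)$-strategy} be a $j$-round strategy of cost at most $c$, where $j\ge1$.
Call it a \emph{$(j,c)$-plan} if its first batch has at most two vertices.

\begin{lemma}\label{lem:fan}
Let $H$ have width $w$.
\begin{enumerate}
\item[(a)] $\nu^{j+1}(\Fan_L(H))\ge\min\{L,\nu^j(H)\}$.
\item[(b)] A $(j,c)$-strategy for $H$ gives a $(j+1,c+w)$-plan for $\Fan_L(H)$.
\item[(c)] A $(j,c)$-plan for $H$ gives a $(j,c+w+2L)$-strategy for $\Fan_L(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A batch of fewer than $L$ vertices misses a branch, and that branch is free.

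(b) Query $a_1$ to find the live branch, if there is one. Next query the rest of $A$ and start the strategy in that branch.

(c) Query $A$ together with the first batch of the plan in every branch. Continue only in the live branch.
\end{proof}

\subsection{Set cover}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Take a set cover instance with $m\ge2$ sets and optimum $\tau$, and put $M=m^r$.
For $H$ of width $w$, build $\Cov(H)$ as follows.
Start with a port $A$ of size $mw$, and attach to it $M$ copies of a clique $C$ of size $mw$.
Divide each copy into ordered $w$-cliques $X_\sigma$, one for each set $\sigma$.
In each copy and for each element $e$, attach $2Mm$ copies of $H$ simultaneously to all $X_\sigma$ with $e\in\sigma$, over the rest of $C$.
That is, $b_i$ is joined to the $l$-th vertex of each such $X_\sigma$ for all $l\ge i$.
The result is a ported graph, and Lemma~\ref{lem:branch}(b) still holds, with $a_l$ standing for all these $l$-th vertices.
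Let $G$ be obtained from a single edge by $r-1$ applications of $\Cov$.
Its size is polynomial.

\emph{An $r$-round strategy.}
In $\Cov(H)$, query the first vertex of $A$.
In every copy of $C$, also query the first vertex of each $X_\sigma$ in an optimal cover.
A copy of $C$ together with its branches is itself a branch on $A$, so we learn the only copy that can contain a flipped edge.

By Lemma~\ref{lem:branch}(a), a branch of that copy that contains a flipped edge sends an arc to a queried vertex.
At most one branch sends an arc into $C$, because by Lemma~\ref{lem:tree}(a) the last vertex of $C$ has a parent in every such branch.
In the next round, query $A$ and this copy of $C$, and start on that branch.
Thus $\nu^{j+1}(\Cov(H))\le M\tau+2mw+\nu^j(H)$ for $j\ge1$, and so $\nu^r(G)\le2rM\tau$.

\emph{Extracting a cover.}
Run an algorithm with $2r-2$ rounds and ratio $\alpha$.
All its batches have size at most $2r\alpha M\tau$.
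If one of them has size at least $Mm$, output all $m\le2r\alpha\tau$ sets.
Otherwise, take the copy of $C$ that has the fewest vertices in the first batch.
If the sets $\sigma$ whose $X_\sigma$ meets the batch form a cover, output them; there are at most $2r\alpha\tau$.

If they miss an element $e$, consider the cliques $X_\sigma$ with $e\in\sigma$, together with the at least $Mm$ unqueried branches for $e$.
This set is free: the copy of $C$ with all its branches is free, and within it we list the rest of $C$ first.
Answer the queries accordingly.
The second batch misses one of these branches, which is a free copy of $H$.
Repeat the procedure inside it.

If no cover were ever output, an unqueried free edge would remain after $2r-2$ rounds, which is impossible.
So we obtain a $2r\alpha$-approximation for set cover.
For some $c>0$, it is NP-hard to approximate set cover within $c$ times the logarithm of the instance size \cite{RS97}.
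\end{proof}

\section{Hardness in full generality}\label{sec:hard}

We now build a gadget in which the answer to one query leaves two independent fans.
Both can be large exactly when a given bipartite graph has a large balanced biclique.
In that case the gadget doubles the cost.
Otherwise the learner can cheaply gain a round in one of the two fans.
Nesting the gadget multiplies these factors of two.

Fix a bipartite graph with sides $U_1,U_2$ of size $N$, an integer $\kappa\le N$ and a gap $\Gamma\le N$.
It is a \emph{yes instance} if it contains $K_{\kappa,\kappa}$.
It is a \emph{no instance} if every complete bipartite subgraph has a side of size less than $\kappa/\Gamma$.
We use Khot's reduction in the following form, which the appendix derives from his quasi-random PCP.

\begin{theorem}[\cite{Kho06}]\label{thm:khot}
For every $\eta>0$ there are a $\delta\in(0,1)$ and a randomized reduction, running in time $2^{O(m^\eta)}$ on formulas of size $m$, with the following property.
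With probability at least $2/3$, it maps satisfiable formulas to yes instances and unsatisfiable formulas to no instances, with $\Gamma=N^\delta$.
\end{theorem}

\subsection{The doubling gadget}

For $u\in U_1$, let $\bar N(u)$ be its set of non-neighbours in $U_2$.
Given $H$ of width $w$ and a positive integer $\lambda$, build $\Spl_\lambda(H)$ as follows.
\begin{enumerate}
\item The port is a clique $A\cup\{q\}$ with $|A|=2w+N$.
\item Attach to $A$, over $\{q\}$, $\lambda\kappa$ copies of a clique $C=X_1\cup U_2\cup X_2$, where $|X_1|=|X_2|=w$.
\item In each copy of $C$ and for each $u\in U_1$, attach $\lambda$ copies of $H$ to $X_1$ over $\bar N(u)$. These are the \emph{left branches} for $u$.
\item In each copy of $C$ and for each $v\in U_2$, attach $\lambda$ copies of $H$ to $X_2$ over $X_1\cup(U_2\setminus\{v\})\cup\{q\}$. These are the \emph{right branches} for $v$.
\end{enumerate}
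This is a ported graph of width $w'=2w+N+1$.
Deleting $q$ leaves a fan on $A$, in which each branch is a copy of $C$ together with its left and right branches.

\begin{lemma}\label{lem:split}
The graph $H'=\Spl_\lambda(H)$ has the following properties.
\begin{enumerate}
\item[(a)] For a yes instance, $\nu^{j+2}(H')\ge\min\{\lambda\kappa,\,2\nu^j(H)\}$.
\item[(b)] A $(j,d)$-strategy for $H$ gives a $(j+2,\,2d+2w')$-plan for $H'$.
\item[(c)] For a no instance, a $(j,c)$-strategy and a $(j+1,d)$-plan for $H$ together give a $(j+2,\,c+d+2w'+2\lambda\kappa/\Gamma)$-plan for $H'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A first batch of size less than $\lambda\kappa$ misses some copy of $C$ and all its branches.
Let $R_1\subseteq U_1$ and $R_2\subseteq U_2$ span a $K_{\kappa,\kappa}$, and let $S=U_2\setminus R_2$ in that copy.
List $X_1\cup S$, then $q$, then $R_2\cup X_2$, then the branches of this copy, then $A$ in reverse, then the other copies.
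As in Lemma~\ref{lem:branch}(b), this gives an orientation.
Define
\[
Y_1=X_1\cup S\cup(\text{left branches for }R_1),\qquad
Y_2=R_2\cup X_2\cup(\text{right branches for }R_2).
\]
Since $\bar N(u)\subseteq S$ for $u\in R_1$, the vertices of $Y_1$ have no outside parents.
The vertices of $Y_2$ have outside parents exactly $X_1\cup S\cup\{q\}$.
So $Y_1,Y_2$ are free, and the first batch misses both.
Each is a clique with $\lambda\kappa$ branches, so $\nu^{j+1}(Y_i)\ge\min\{\lambda\kappa,\nu^j(H)\}$ as in Lemma~\ref{lem:fan}(a).
Now apply Lemma~\ref{lem:free}(c).

(b) Query $q$ and the first vertex of $A$.
This identifies the live copy of $C$, if there is one.
Next query $A$ and that copy of $C$.
At most one of its left branches and one of its right branches are live, and we now know which.
Run the strategy in both.

(c) Use the same first round, and let $S$ be the set of parents of $q$ in the live copy of $U_2$.
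Suppose a left branch for $u$ is live.
Since $q$ is adjacent to its whole neighbourhood, Lemma~\ref{lem:tree}(b) gives $\bar N(u)\subseteq S$.
Suppose a right branch for $v$ is live.
Since $v$ is adjacent to its whole neighbourhood, which contains $q$, the same lemma gives $q\to v$, that is, $v\notin S$.

The sets $\{u:\bar N(u)\subseteq S\}$ and $U_2\setminus S$ span a complete bipartite subgraph.
Hence on one of the two sides, fewer than $\lambda\kappa/\Gamma$ branches remain candidates for being live.
Add to the second round the first batch of the $(j+1,d)$-plan in each of these candidates.
In the remaining $j$ rounds, finish that plan in the live branch of this side, and run the $(j,c)$-strategy in the live branch of the other side.
\end{proof}

\subsection{Compounding the gap}

Let $t=s+1$, and let $\rho\ge2$ be an even integer with
\begin{equation}\label{eq:par}
4^{\rho t}\le\Gamma,\qquad 4\rho t\le r\le N.
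\end{equation}
Put $W=2^{\rho t}(N+2)$, $L_1=4\kappa r\,4^{\rho t}W$ and $L_{i+1}=2^\rho L_i$.
Let $H_0$ be a single edge.
For $1\le i\le t$, obtain $H_i$ from $\Fan_{L_i}(H_{i-1})$ by $\rho$ applications of $\Spl_\lambda$ with $\lambda=L_{i+1}/\kappa$.
Each split doubles $w+N+1$, so all widths are at most $W$.

\begin{lemma}\label{lem:gap}
The graph $H_t$ has the following properties.
\begin{enumerate}
\item[(a)] For a yes instance, $\nu^{2\rho t+t}(H_t)\ge2^\rho L_t$.
\item[(b)] For any instance, $H_t$ has a $(2\rho t+t+1,\;3\cdot4^{\rho t}W)$-plan.
\item[(c)] For a no instance, $H_t$ has a $(2\rho t+1,\;4tL_t)$-plan.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start from $\nu^0(H_0)=\infty$.
Lemmas~\ref{lem:fan}(a) and~\ref{lem:split}(a) give $\nu^{(2\rho+1)i}(H_i)\ge L_{i+1}$ by induction on $i$.

(b) Start from a $(1,1)$-plan for $H_0$, and apply Lemmas~\ref{lem:fan}(b) and~\ref{lem:split}(b).
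Each of the $(\rho+1)t$ operations at most doubles the sum of the cost and $2W$.

(c) Suppose $H_{i-1}$ has a $(j,c)$-plan.
By Lemma~\ref{lem:fan}, its fan has a $(j+1,d_0)$-plan and a $(j,g_0)$-strategy, where $d_0=c+W$ and $g_0=c+W+2L_i$.
By Lemma~\ref{lem:split}, after $l$ splits there are a $(j+2l+1,d_l)$-plan and a $(j+2l,g_l)$-strategy, where
\[
d_l+2W=2^l(c+3W),\qquad g_{l+1}=g_l+d_l+2W+2^{\rho+1}L_i/\Gamma .
\]
For $l\ge1$ the latter strategy is also a plan.
Since $\rho2^{\rho+1}\le4^\rho\le\Gamma$, we get $g_\rho\le2^\rho(c+3W)+3L_i$.
Starting from $c=1$ and using $4\cdot2^\rho W\le L_1$, induction gives a $(2\rho i+1,4iL_i)$-plan for $H_i$.
\end{proof}

A gap in the optimal cost does not yet give hardness for algorithms, since we cannot efficiently find the orientation on which an algorithm does badly.
We therefore force the algorithm to make a visible choice.

\begin{lemma}\label{lem:dist}
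For large $N$ and parameters satisfying \eqref{eq:par}, one can construct a graph $G$ on at most $N^{24r}$ vertices with the following property.
Any $(r+s)$-round strategy for $G$ of cost at most $\alpha\,\nu^r(G)$, where $\alpha<2^{\rho/2}/(5t)$, distinguishes yes instances from no instances in one simulated run.
The construction and the simulated answers take time $N^{O(r)}$.
\end{lemma}
\begin{proof}
Let $L=2^{\rho/2}L_t$ and $h=r-2\rho t-1\ge2t$.
Obtain $G$ from $H_t$ by $h$ applications of $\Fan_L$.
We have $L_{t+1}\le N^6$ for large $N$.
There are fewer than $r$ operations in all, and each multiplies the number of vertices by at most $L_{t+1}^4$.
This gives the size bound.

Simulate the first $h$ rounds.
Whenever the batch has fewer than $L$ vertices, choose an unqueried branch of the current fan, answer so that this branch stays free, and continue inside it.
Declare ``yes'' exactly when one of these $h$ batches has at least $L$ vertices.

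For a no instance, Lemmas~\ref{lem:gap}(c) and~\ref{lem:fan}(b) give $\nu^r(G)\le4tL_t+hW\le5tL_t$.
The strategy then costs less than $L$, so we declare ``no''.

For a yes instance, start from the plan in Lemma~\ref{lem:gap}(b).
On the first $2t$ fans, use Lemma~\ref{lem:fan}(c) and Lemma~\ref{lem:fan}(b) alternately.
On the other fans use Lemma~\ref{lem:fan}(b).
This takes $(2\rho t+t+1)+t+(h-2t)=r$ rounds, so
\[
\nu^r(G)\le3\cdot4^{\rho t}W+hW+2tL\le L_1+2tL\le3tL .
\]
Suppose all $h$ batches were small.
Then an unqueried free copy of $H_t$ would remain, with $r+s-h=2\rho t+t$ rounds left.
By Lemma~\ref{lem:gap}(a), the strategy would cost at least $2^{\rho/2}L>3t\alpha L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By the assumption, there is an $\eta_0>0$ such that SAT has no randomized algorithm running in time $2^{m^{\eta_0}}$.
Apply Theorem~\ref{thm:khot} with $\eta=\varepsilon\eta_0/2$, and put $\gamma=\delta/100$.
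Suppose an algorithm achieves the stated ratio $\alpha$.
Then $\alpha\ge1$ for large $n$, as a graph with one edge shows.

Given a biclique instance with large $N$, let $\ell$ be the least positive integer with $\ell\ge24\,r(2^\ell)\log N$.
Put $n=2^\ell$, $r=r(n)$ and $t=s(n)+1$.
Minimality of $\ell$ and monotonicity of $r$ give
\[
\ell^\varepsilon\le\ell/r\le25\log N .
\]
Let $z=\min\{r,\ell/r\}/t$, and let $\rho$ be the largest even integer that is at most $2\gamma z$.
Since $\alpha=\gamma2^{\gamma z}/t\ge1$, we have $\rho\ge2$.
Also $\rho t\le(\delta/2)\log N$ and $4\rho t\le r\le\ell\le N$, so \eqref{eq:par} holds.
Finally, $2^{\rho/2}>2^{\gamma z}/2$, so $\alpha<2^{\rho/2}/(5t)$.

Pad the graph of Lemma~\ref{lem:dist} to $n$ vertices with isolated vertices, and run the algorithm on it.
This decides SAT in randomized time $2^{O((\log N)^{1/\varepsilon})}+2^{O(m^\eta)}=2^{O(m^{\eta_0/2})}$, a contradiction.
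\end{proof}

\section{Search with extra rounds}\label{sec:alg}

The hard instances exploit the fact that one answer can select among exponentially many sets of branches.
We show that two further cheap rounds reduce any state to subproblems from a list of polynomial size.
A linear program over that list then chooses the queries.

\subsection{A three-round phase}

Let $G$ be connected with at least one edge, and let $I$ be its set of inner vertices.
The root lies in $I$.
At any point of the search, call a vertex \emph{marked} if it is an endpoint of a determined flipped edge.
A \emph{sweep} is a round that queries all relevant marked vertices.

Let $\bar D$ be the consistent orientation that follows the reference ordering inside every chain component.
The marked vertices are exactly the endpoints of flipped edges of $\bar D$.
We use three observations.
\begin{enumerate}
\item[(M1)] If an arc from $T_x$ to $P(x)$ is determined, then $x$ and $\up(x)$ are marked. This is Lemma~\ref{lem:tree}(e) for $\bar D$.
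\item[(M2)] If $v$ is marked and not inner, then $\up(v)$ is marked. Indeed, $v$ or a child of $v$ is hot in $\bar D$, and Lemma~\ref{lem:tree}(c,e) applies.
\item[(M3)] A queried vertex that meets a flipped edge in some consistent orientation is marked.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
A sweep makes at most $3\iota(G)$ queries.
Suppose that before the sweep, all of $\up(I)$ has been queried and $z$ is queried or marked.
Then after the sweep, every edge between $T_z$ and $P(z)$ is determined.
\end{lemma}
\begin{proof}
Let $v$ be relevant and marked, and let $K$ be its chain component.
Suppose $v$ has a parent in $\bar D$ that is later in the reference ordering.
That parent lies outside $K$, so $v\in P(y)$, where $y$ is the latest outside parent of $K$.
Such vertices therefore form a clique of $K$, of size at most $\iota(K)+1\le2\iota(K)$.
Chain components are free, so there are at most $2\iota(G)$ such vertices in all.
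For any other marked $v$, the parents form a proper subset of $P(v)$, so the family of $v$ is not maximal.
There are at most $\iota(G)$ of these.

Suppose an edge between $T_z$ and some $p\in P(z)$ is undetermined after the sweep.
It is flipped in some consistent orientation.
In that orientation, every vertex on the tree path from $z$ up to $p$, except possibly $p$, is hot.
By Lemma~\ref{lem:tree}(e), every vertex on the path meets a flipped edge.

We claim that the whole path was marked before the sweep.
This holds for $z$ by hypothesis or by (M3).
It passes from $v$ to $\up(v)$ by (M3) if $v$ is inner, and by (M2) otherwise.
So the sweep queried $p$, a contradiction.
\end{proof}

\begin{definition}[Piece]
A \emph{piece} is a triple $\pi=(x,S,y)$, where $S\subsetneq P(x)$ and $y$ is either a proper descendant of $x$ or the symbol $\bot$, with $T_\bot=\emptyset$.
Its vertex set is
\[
V(\pi)=(P(x)\setminus S)\ \cup\ \{v\in T_x\setminus T_y: S\subseteq P(v)\}.
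\]
The second set is the \emph{body} of $\pi$.
\end{definition}

The body is a connected part of $T$ containing $x$, and $P(v)\subseteq S\cup V(\pi)$ for every $v$ in the body.

Let $Z\supseteq I\cup\up(I)$ be closed under lowest common ancestors.
The \emph{phase for $Z$} queries $Z$ and then sweeps twice.
In what follows, ``marked'' refers to the moment between the two sweeps.
Call $x$ a \emph{frontier vertex} if $x$ is hot in the hidden orientation, $x$ is unmarked, and $\up(x)$ is marked.

If $\up(x)$ is marked, then by Lemma~\ref{lem:sweep} the phase determines all edges between $T_x$ and $P(x)$.
So at its end we know the frontier vertices and their sets $S(x)$.
By Lemma~\ref{lem:tree}(e) and (M3), no frontier vertex is in $Z$.
For each frontier vertex $x$, the phase outputs the piece $(x,S(x),y)$.
Here $y$ is the unique highest vertex of $Z\cap T_x$, or $\bot$ if there is none.

\begin{lemma}\label{lem:phase}
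The phase makes at most $|Z|+6\iota(G)$ queries, and the following hold.
\begin{enumerate}
\item[(a)] Every flipped edge that is still undetermined lies inside an output piece.
\item[(b)] Each output piece lies in one component of $T-Z$.
\item[(c)] If a frontier vertex is a proper ancestor of another, an inner vertex lies between them.
\item[(d)] The vertex sets of the output pieces are free.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $v\to p$ be such an edge.
Then $v$ is hot, unmarked and outside $Z$.
Suppose $c$ has these three properties and $\up(c)$ is unmarked.
Then $\up(c)\notin Z$ by Lemma~\ref{lem:tree}(e) and (M3), so $\up(c)$ is not inner and hence is hot.
Since the root is in $Z$, walking up from $v$ reaches a frontier vertex $x$ through hot vertices outside $Z$.
By Lemma~\ref{lem:tree}(c), $S(x)\subseteq S(v)\subseteq P(v)$, so this whole path lies in the body of the piece of $x$.
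The vertex $p$ lies on the path or in $P(x)\setminus S(x)$.

(b) The set $T_x\setminus T_y$ is connected and avoids $Z$.
Each $p\in P(x)\setminus S(x)$ receives an arc from $T_x$.
By (M1), that arc was undetermined after the first sweep.
So $p\notin Z$, and by Lemma~\ref{lem:sweep} no vertex of $Z$ lies between $p$ and $x$.

(c) Otherwise (M2) would show that the higher frontier vertex is marked.

(d) Take two output pieces in the same component of $T-Z$.
By (c), their frontier vertices are incomparable in $T$.
No vertex has parents in both subtrees, so the two pieces are disjoint.

Now fix an output piece $\pi=(x,S(x),y)$.
If $y\ne\bot$, then $y$ is not hot: otherwise Lemma~\ref{lem:sweep} and (M1) would mark $\up(y)$, and (M2) would mark $x$.
By the definition of $S(x)$ and Lemma~\ref{lem:tree}(a), all of $S(x)$ points to all of $V(\pi)$.
It remains to show that every parent $g$ of a vertex $v\in V(\pi)$ lies in $S(x)\cup V(\pi)$.

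Suppose first that $g\in T_x$ and $g\to v$ is flipped.
Then $g$ is hot, and $g\notin T_y$ because $y$ is not hot.
No vertex on the path from $g$ up to $x$ is inner, so Lemma~\ref{lem:tree}(c) gives $S(x)\subseteq P(g)$.
Thus $g$ is in the body.
In the remaining cases, either $v$ is in the body and $g\in P(v)$, or $v\in P(x)\setminus S(x)$ and $g\notin T_x$.
In the latter case $g$ is adjacent to a parent of $v$ in $T_x$, so $g\in P(x)$.
\end{proof}

\subsection{Chains of pieces}

Call a graph \emph{tapered} with \emph{head} $x_0$ if its vertex set is $P(x_0)\cup T_{x_0}$ and no vertex of $T_{x_0}$ is inner.
Then $|P(v)|$ never increases as $v$ moves down $T_{x_0}$.

If the body of $\pi=(x,S,y)$ has no inner vertex, then $V(\pi)$ is tapered with head $x$ under the inherited ordering.
On the body, the tree is unchanged and $P(v)$ becomes $P(v)\setminus S$.
The inner vertices of $V(\pi)$ are exactly $P(x)\setminus S$.
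In particular, every output piece of a phase is tapered.

Fix a tapered graph, and consider only pieces with $x\in T_{x_0}$.
For incomparable $x$ and $x'$, let $c(x,x')$ be the child of their lowest common ancestor that is an ancestor of $x$.
Write
\[
(x,S,y)\prec(x',S',y')\quad\text{if $x,x'$ are incomparable and } P(c(x,x'))\subseteq S'.
\]

\begin{lemma}\label{lem:chain}
The relation $\prec$ is a strict partial order, and the vertex sets of the pieces in any chain are free.
\end{lemma}
\begin{proof}
Write $\pi_i=(x_i,S_i,y_i)$.
Let $\pi_1\prec\pi_2\prec\pi_3$, and put $c=c(x_1,x_2)$ and $c'=c(x_2,x_3)$.
Then $|P(c)|<|P(x_2)|\le|P(c')|<|P(x_3)|$, so $x_3\notin T_c$.
If $c'$ is an ancestor of $\up(c)$, then $c(x_1,x_3)=c'$.
Otherwise $c'$ and $x_3$ lie strictly below $\up(c)$, and $c(x_1,x_3)=c$.
In this case $P(c)\subseteq P(x_2)$ consists of proper ancestors of $c'$, so $P(c)\subseteq P(c')\subseteq S_3$.
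In both cases $\pi_1\prec\pi_3$.

Now fix a chain.
Let $v\in T_{x_0}$, and let $S\subseteq P(v)$ be contained in $S_i$ whenever $x_i\in T_v$.
We show, by induction from the leaves, that the pieces with $x_i\in T_v$ are disjoint and that $T_v\cup P(v)$ has an ordering with two properties.
It begins with $S$, and it defines an orientation in which every vertex of each such $V(\pi_i)$ has outside parents exactly $S_i$.
The case $v=x_0$, $S=\emptyset$ proves the lemma.

If $v=x_i$, list $S$, then $S_i\setminus S$, then $P(v)\setminus S_i$, then $T_v$ in reference order.

Otherwise, let $c_1,\dots,c_m$ be the children of $v$ whose subtrees contain some $x_i$, sorted by $|P(c_a)|$.
If $\pi_i\prec\pi_j$ lie under different children $c_a$ and $c_b$, then $|P(c_a)|<|P(x_j)|\le|P(c_b)|$.
Hence for $a<b$ we have $P(c_a)\subseteq S_j$ for every $x_j\in T_{c_b}$.
It follows that $S\subseteq P(c_1)\subseteq\dots\subseteq P(c_m)$, and that pieces under different children are disjoint.

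Take the ordering for $c_1$ that begins with $S$.
For $a=2,\dots,m$, append the ordering for $c_a$ that begins with $P(c_{a-1})$, omitting that prefix.
An appended vertex has no neighbour in the earlier subtrees, so it keeps its parents.
Finally, append the rest of $F(v)$, and then the other subtrees in reference order.
\end{proof}

Call a piece \emph{canonical} if $S=(P(x)\cap F(z))\cup P(c)$ for some vertices $z$ and $c$, where either term may be omitted.
There are $O(n^4)$ canonical pieces.
The whole tapered graph is one of them, namely $(x_0,\emptyset,\bot)$.

\begin{lemma}\label{lem:refine}
Let $\pi$ be a piece and let $\mu$ be a nonnegative weighting of $V(\pi)$.
Three rounds with $O(r\,\mu(V(\pi))+\iota(V(\pi)))$ queries produce a chain of canonical pieces inside $V(\pi)$, each of weight at most $1/r$.
Every undetermined flipped edge of $V(\pi)$ lies inside one of them.
\end{lemma}
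\begin{proof}
Let $\pi=(x,S,y)$, and let $T'$ be the elimination tree of $V(\pi)$.
Repeatedly choose a lowest vertex whose remaining subtree in $T'$ has weight more than $1/r$, put it in $Z$, and delete that subtree.
This selects at most $r\,\mu(V(\pi))$ vertices, and every component of $T'-Z$ has weight at most $1/r$.
Add $F(x)\setminus S$ to $Z$, and add $\up(y)$ if it exists and lies in $V(\pi)$.
Close $Z$ under lowest common ancestors, which at most doubles its size.
Run the phase for $Z$ on the graph $V(\pi)$, using only this phase's answers about edges of that graph.

Let the outputs be $(x_i,S_i,y_i)$.
Each $x_i$ is a proper descendant of $x$.
Suppose some $v\in T_y\cap T_{x_i}$ satisfies $S\subseteq P(v)$.
Then $\up(y)\in Z\cap T_{x_i}$, so $v\in T_{y_i}$.
Hence, in the fixed tapered graph, every piece $(x_i,S',y_i)$ with $S'\supseteq S$ lies inside $V(\pi)$.
The piece $(x_i,S\cup S_i,y_i)$ has the same vertex set as the $i$-th output.

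By Lemma~\ref{lem:phase}(c), the $x_i$ are pairwise incomparable.
By Lemma~\ref{lem:tree}(c), applied in $V(\pi)$, both $c(x_i,x_j)$ and $c(x_j,x_i)$ are hot there.
Parts (d) and (c) of that lemma then give $P(c(x_i,x_j))\subseteq S\cup S_j$, or the same with $i$ and $j$ exchanged.
So the pieces $(x_i,S\cup S_i,y_i)$ form a chain, which we index in increasing order.

To make them canonical, let $z_i$ be the lowest ancestor of $x_i$ in $Z$, and put
\[
S_i'=(P(x_i)\cap F(z_i))\cup P(c(x_{i-1},x_i)),
\]
omitting the second term for $i=1$.
By Lemma~\ref{lem:phase}(b) and the chain relation, $S\subseteq S_i'\subseteq S\cup S_i$.
So the canonical piece $(x_i,S_i',y_i)$ contains the $i$-th output.
It still lies in one component of $T'-Z$, because $P(x_i)\setminus S_i'$ lies strictly between $z_i$ and $x_i$.
Consecutive new pieces are related by $\prec$, so they form a chain by transitivity.
\end{proof}

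\subsection{The algorithm}

For the canonical pieces of a tapered graph, define integers $f_j(\pi)$ as follows.
Let $f_1(\pi)=\nu^1(V(\pi))$.
For $j\ge2$, let $f_j(\pi)$ be the optimum, rounded up, of the linear program
\begin{equation}\label{eq:lp}
\min_{\mu\ge0,\ \theta\ge0}\ \mu(V(\pi))+\theta
\qquad\text{subject to}\qquad
\sum_i f_{j-1}(\pi_i)\bigl(1-\mu(V(\pi_i))\bigr)\le\theta .
\end{equation}
There is one constraint for each chain $\pi_1\prec\dots\prec\pi_m$ of canonical pieces inside $V(\pi)$.

\begin{lemma}\label{lem:lp}
We have $f_j(\pi)\le\nu^j(V(\pi))$. All these values for $j\le r$, with optimal solutions of \eqref{eq:lp}, can be computed in time polynomial in $n$ and $r$.
\end{lemma}
\begin{proof}
Use induction on $j$.
Let $Q$ be the first batch of an optimal $j$-round strategy for $V(\pi)$.
Take $\mu$ to be the indicator of $Q$, and $\theta=\nu^j(V(\pi))-|Q|$.
A chain inside $V(\pi)$ is free by Lemma~\ref{lem:chain}, and restricting the witness shows that it is free in $V(\pi)$.
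Pieces that meet $Q$ contribute at most zero to a constraint.
So Lemma~\ref{lem:free}(c) shows that $(\mu,\theta)$ is feasible.

A most violated constraint is a maximum weight chain in a poset of polynomial size, which is a longest path in a DAG.
The coefficients $f_{j-1}$ are integers between $0$ and $n$, so the ellipsoid method applies \cite{GLS81}.
\end{proof}

\begin{algorithm}[htb]
\caption{Search in $3r+1$ rounds.}\label{alg:main}
\begin{algorithmic}[1]
\State On each nontrivial component of $G$, run the phase for the closure of $I\cup\up(I)$ under lowest common ancestors.
\State Regard each output as a tapered graph, and compute $f_1,\dots,f_r$ on its canonical pieces. These graphs are the first \emph{current pieces}.
\For{$j=r,r-1,\dots,2$}
\State In parallel, replace each current piece $\pi$ by the chain of Lemma~\ref{lem:refine}, using an optimal $\mu$ for $f_j(\pi)$.
\EndFor
\State Query a minimum vertex cover of each current piece.
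\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Algorithm~\ref{alg:main} takes $3+3(r-1)+1$ rounds and runs in polynomial time.

\textbf{Correctness.}
By Lemmas~\ref{lem:phase} and~\ref{lem:refine}, every flipped edge is always either determined or inside a current piece.
At the end, all flipped edges are therefore determined.
This holds for every orientation consistent with the answers, so there is only one.

\textbf{Number of interventions.}
The current pieces are always free in $G$, by Lemmas~\ref{lem:phase}(d), \ref{lem:chain} and~\ref{lem:free}(a).
So their values of $\iota$ sum to at most $\iota(G)$.

Let $\Phi_j$ be the sum of $f_j$ over the current pieces at the start of iteration $j$, and let $\Phi_1$ be the cost of the last round.
Let $m_j$ be the total weight $\sum_\pi\mu(V(\pi))$ used in iteration $j$.
Every new piece has weight at most $1/r$, so \eqref{eq:lp} gives
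\[
m_j+(1-1/r)\,\Phi_{j-1}\le\Phi_j .
\]
Since $(1-1/r)^{r-1}\ge1/e$, it follows that $\Phi_1+\sum_jm_j\le e\,\Phi_r$.
The total number of queries is thus
\[
O\Bigl(r\,\iota(G)+r\sum_jm_j+\Phi_1\Bigr)=O(r)\cdot\varphi_r(G),
\qquad\text{where }\varphi_r(G)=\max\{\Phi_r,\ \iota(G)/2\}.
\]
Lemmas~\ref{lem:lp} and~\ref{lem:free}(b) give $\Phi_r\le\nu^r(G)$, and $\iota(G)/2\le\nu^r(G)$ by \cite{PSS22}.
This proves the guarantee on every run.

\textbf{The lower bound $\varphi_r$.}
The value $\Phi_r$ above depends on the answers in the first phase.
To obtain a number that depends only on $G$, we replace it by a maximum over first phases, computed as in Appendix~\ref{app:phi}.
\end{proof}

\section{Conclusion}\label{sec:end}

Under the assumption of Theorem~\ref{thm:hard}, no efficient $r$-round algorithm approximates $\nu^r$ within a polylogarithmic factor for all $r$.
For $\sqrt{\log n}\le r\le(\log n)^{1-\varepsilon}$, the ratio $n^{\Theta(1/r)}$ cannot be improved.
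With $3r+1$ rounds, the ratio drops to $O(r)$.

Three questions remain open here.
We prove no matching $r$-round upper bound for $r<\sqrt{\log n}$.
For fixed $r\ge2$, the number of rounds needed for an efficient constant factor approximation lies between $2r-1$ and $3r+1$, and we do not determine it.
Our lower bounds concern deterministic strategies and worst case cost, and we have not treated expected cost.

\begin{thebibliography}{LKDV18}
\bibitem[AAK19]{AAK19} A.~Agarwal, S.~Assadi, S.~Khanna. Stochastic submodular cover with limited adaptivity. SODA 2019.
\bibitem[BK22]{BK22} B.~A. Berendsohn, L.~Kozma. Splay trees on trees. SODA 2022.
\bibitem[BP93]{BP93} J.~Blair, B.~Peyton. An introduction to chordal graphs and clique trees. In \emph{Graph Theory and Sparse Matrix Computation}, 1993.
\bibitem[CGB23]{CGB23} D.~Choo, T.~Gouleakis, A.~Bhattacharyya. Active causal structure learning with advice. ICML 2023.
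\bibitem[CS23]{CS23} D.~Choo, K.~Shiragur. Adaptivity complexity for causal graph discovery. UAI 2023. arXiv:2306.05781.
\bibitem[CSB22]{CSB22} D.~Choo, K.~Shiragur, A.~Bhattacharyya. Verification and search algorithms for causal DAGs. NeurIPS 2022.
\bibitem[Gav72]{Gav72} F.~Gavril. Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. \emph{SIAM J. Comput.} 1(2), 1972.
\bibitem[GGN21]{GGN21} R.~Ghuge, A.~Gupta, V.~Nagarajan. The power of adaptivity for stochastic submodular cover. ICML 2021.
\bibitem[GKS+19]{GKS19} K.~Greenewald et al. Sample efficient active learning of causal trees. NeurIPS 2019.
\bibitem[GLS81]{GLS81} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1, 1981.
\bibitem[HB12]{HB12} A.~Hauser, P.~B\"uhlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. \emph{JMLR} 13, 2012.
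\bibitem[HB14]{HB14} A.~Hauser, P.~B\"uhlmann. Two optimal strategies for active learning of causal models from interventional data. \emph{Int. J. Approx. Reason.} 55(4), 2014.
\bibitem[KDV17]{KDV17} M.~Kocaoglu, A.~Dimakis, S.~Vishwanath. Cost-optimal learning of causal graphs. ICML 2017.
\bibitem[Kho06]{Kho06} S.~Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM J. Comput.} 36(4), 2006.
\bibitem[LKDV18]{LKDV18} E.~Lindgren, M.~Kocaoglu, A.~Dimakis, S.~Vishwanath. Experimental design for cost-aware learning of causal graphs. NeurIPS 2018.
\bibitem[Man17]{Man17} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.
\bibitem[PSS22]{PSS22} V.~Porwal, P.~Srivastava, G.~Sinha. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. AISTATS 2022. arXiv:2111.05070.
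\bibitem[RS97]{RS97} R.~Raz, S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.
\bibitem[SMG+20]{SMG20} C.~Squires et al. Active structure learning of causal DAGs via directed clique trees. NeurIPS 2020.
\bibitem[WBL21]{WBL21} M.~Wien\"obst, M.~Bannach, M.~Li\'skiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. AAAI 2021.
\end{thebibliography}

\appendix
\section{Deferred details}

\subsection{The gap form of balanced biclique}

We recall how Theorem~\ref{thm:khot} follows from Khot's quasi-random PCP by a randomized graph product, as in \cite[Appendix D]{Kho06}.
For each $\eta>0$, the PCP provides constants $d$ and $p\in(0,1)$ and a reduction running in time $2^{O(m^\eta)}$.
The reduction outputs a set $\Omega$ and a multiset of $d$-tuples over $\Omega$, each coordinate of which is uniformly distributed.
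For a satisfiable formula, some half of $\Omega$ contains at least a fraction $p$ of the tuples.
For an unsatisfiable formula, every half contains at most a fraction $0.6p$.
(Khot's two fractions are $(1-O(1/d))2^{1-d}$ and $2^{-d}+2^{-20d}$, with $d$ large.)
In the second case, by uniformity, every set of density at most $1/2+\beta$ contains at most a fraction $0.7p$, where $\beta=p/(10d)$.

Choose $N\ge|\Omega|^2$ with $\log N=\Theta(m^\eta)$.
Let $a$ and $b$ be the largest integers with $p^a\ge N^{-1/4}$ and $2^{-b}\ge N^{-1/4}$.
Let $U_1$ consist of $N$ independent random sequences of $a$ tuples, and $U_2$ of $N$ independent random sequences of $b$ points.
Join two sequences if they have no point in common, and put $\kappa=\lfloor N^{3/4}/2\rfloor$.

For a satisfiable formula, take the left vertices inside the good half and the right vertices outside it.
With high probability they contain a $K_{\kappa,\kappa}$.

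For an unsatisfiable formula, fix $S\subseteq\Omega$.
Either the expected number of left vertices inside $S$ is at most $N(0.7p)^a$, or the expected number of right vertices outside $S$ is at most $N(1/2-\beta)^b$.
For large $N$, both quantities are at most $N^{3/4-2\delta}$ for some constant $\delta\in(0,1/8)$.
By the Chernoff bound, the corresponding count reaches $\kappa/N^\delta$ with probability at most $2^{-\kappa/N^\delta}$.
Since $|\Omega|\le\sqrt N$, we may take a union bound over all $S$.
Given any biclique, apply this with $S$ the set of points used by its left side.

\subsection{Computing the lower bound from the graph alone}\label{app:phi}

We enlarge the outputs of the first phase so that they come from a list of polynomial size.
Treat each component separately, with $Z$ as in the first line of Algorithm~\ref{alg:main}.

By Lemma~\ref{lem:tree}(d), the hot children $c_1,\dots,c_m$ of a vertex $u$ can be ordered so that $P(c_{a-1})\subseteq S(c_a)$.
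Define $R(v)\subseteq S(v)$ from the root downwards.
If $v$ is not hot, let $R(v)=P(v)$.
For the hot children of $u$, let $R(c_1)=R(u)$ and $R(c_a)=P(c_{a-1})$ for $a\ge2$.
Lemma~\ref{lem:tree}(c) confirms that $R(v)\subseteq S(v)$, and every $R(v)$ equals $P(v')$ for some $v'$.

For $x\notin Z$, let $z_x$ be its lowest ancestor in $Z$, and let $y_x$ be the highest vertex of $Z\cap T_x$, or $\bot$.
Put $\pi(x,R)=(x,\;R\cup(P(x)\cap F(z_x)),\;y_x)$.
When this is a piece, it is tapered and lies in one component of $T-Z$.
Let $g(x,R)$ be its value $f_r$ as a tapered graph.
We let the algorithm replace the output at a frontier vertex $x$ by the larger piece $\pi(x,R(x))$.

For $R\subseteq P(v)$ of the form $P(v')$, define $\Psi(v,R)$ as the maximum of the following options.
\begin{enumerate}
\item If $v\notin Z$ and $\pi(v,R)$ is a piece, take $g(v,R)+\Psi(y_v,P(y_v))$. The last term is $0$ if $y_v=\bot$.
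\item Choose distinct children $c_1,\dots,c_m$ of $v$, with $m\ge0$ and $R\subseteq P(c_1)\subseteq\dots\subseteq P(c_m)$. Take the sum of $\Psi(c_1,R)$, of $\Psi(c_a,P(c_{a-1}))$ for $a\ge2$, and of $\Psi(c,P(c))$ over all other children $c$.
\end{enumerate}
In the second option we may require the inclusions to be strict, because a child with an equality contributes $\Psi(c,P(c))$ anyway.
It is then a longest path problem, so $\Psi$ is computable in polynomial time.
Let $\Psi^*$ be the sum over components of $\Psi(\text{root},\emptyset)$.

Every run of the first phase corresponds to a choice of options.
Use the first option at frontier vertices, and elsewhere use the second with the hot children.
Here we use that, for a frontier vertex $x$, the vertex $y_x$ is not hot and all frontier vertices below $x$ lie in $T_{y_x}$, by Lemma~\ref{lem:phase} and its proof.
Hence $\Phi_r\le\Psi^*$ on every run.

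Conversely, every choice of options selects free pieces.
By induction, $T_v\cup P(v)$ has a witnessing ordering that begins with $R$, and the selected pieces avoid $R$.
For the second option, concatenate the orderings exactly as in Lemma~\ref{lem:chain}.
For the first, list $R$, then the rest of $P(v)\cap F(z_v)$, then the rest of $P(v)$, then $T_v\setminus T_{y_v}$ in reference order.
Finally append the ordering for $y_v$ with its prefix $P(y_v)$ omitted.

So the enlarged first pieces are free, and the analysis in the proof of Theorem~\ref{thm:alg} applies to them unchanged.
Lemmas~\ref{lem:lp} and~\ref{lem:free}(b) give $\Psi^*\le\nu^r(G)$.
Thus $\varphi_r(G)=\max\{\Psi^*,\iota(G)/2\}$ is computable from $G$ alone and has both claimed properties.

\end{document}
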